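# Why Does Network Complexity Count Matchings? A Short Proof by Row Operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of a theorem of Baggio and Fabris on directed networks of first-order scalar linear systems. Their complexity index is the McMillan degree of the network after its nodal dynamics have been filtered out. The theorem expresses the largest value of the index, over all edge weights, as a sum of matching numbers. We stack the numerator and denominator of the filtered transfer function and perform two block row operations, after which the index can be read off from polynomials that are already factored. The proof starts from the definition of the McMillan degree and needs no theorem of systems theory or structured matrices. It also shows that almost all weights attain the largest value, and it extends to scalar nodes of higher order coupled through their undifferentiated variables.

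## I. Introduction

The McMillan degree counts the poles of a linear system and is a classical measure of its complexity [5], [6]. Baggio and Fabris [1] turned it into a complexity index for networks of first-order scalar nodes. Their main result [1, Thm. 4] evaluates the largest value of this index over all edge weights: group the nodes with equal dynamics, take the matching number of the edges starting in each group, and add up.

The proof in [1], the only one we know of, first passes to the inverse of the filtered transfer function, using the theorem that inversion preserves the McMillan degree. It then expands the inverse in partial fractions, invokes the additivity of the degree over summands without common poles, and identifies the degree of each summand with the rank of its residue, as in Gilbert's realization [3]. Finally, it quotes the genericity of the structural rank and its equality with a matching number. Generic McMillan degrees of other structured models were studied earlier by van der Woude [9] and by Sagianos and Karcanias [8].

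In this paper, we replace inversion, partial fractions, additivity and residues with one row reduction. We neither use nor reprove the general theorems about the McMillan degree. The complete argument consists of the determinant expansion (2) and the proofs of Lemma 1 and Theorem 2. It also yields the genericity statement [1, Prop. 3].

Two classical ideas enter the argument, and we prove what we need of each. Describing a matrix fraction by the maximal minors of its stacked numerator and denominator is standard [5, Ch. 6] and underlies the work of Martin and Hermann [7]. Reading the terms of a determinant as matchings is the argument of Edmonds [2]. Our contribution is to observe that, for the filtered network, the stacked matrix reduces to one whose maximal minors are constants times products of the nodal polynomials.

**Organization.** Sec. II fixes the model and Sec. III collects the definitions. Sec. IV computes the index for given weights. Sec. V deduces the theorem and its higher-order extension. Sec. VI contains closing remarks.

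**Notation.** We write $X_{R,S}$ for the submatrix of $X$ with rows in $R$ and columns in $S$. The minors of $X$ are the determinants $\det X_{R,S}$ with $|R|=|S|$, including the empty minor, which equals $1$. The maximal minors of a $2n\times n$ matrix are those of order $n$. For a non-zero polynomial $f$, $\operatorname{ord}_p f$ is the multiplicity of $p\in\mathbb C$ as a root of $f$.

## II. Problem formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph on $\mathcal V=\{1,\dots,n\}$, possibly with self-loops. An edge $(j,i)$ starts at $j$, ends at $i$, and carries a real weight $a_{ij}$. Set $a_{ij}=0$ for $(j,i)\notin\mathcal E$, and let $A=[a_{ij}]$. Given a fixed real matrix $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_n)$, the network system is

$$
\dot x(t)=(\Gamma+A)x(t)+u(t). \tag{1}
$$

Applying the diagonal filter $F(s)=sI-\Gamma$ to the state gives the transfer function

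$$
\overline W=F\,(F-A)^{-1}.
$$

The problem is to find the largest McMillan degree of $\overline W$ as the weights vary.

## III. Preliminaries

### A. The McMillan degree

*Definition 1. (McMillan degree)* For a rational matrix $G(s)$ and $p\in\mathbb C\cup\{\infty\}$, let $\delta(G;p)$ be the highest order of $p$ as a pole of a minor of $G$, or $0$ if no minor has a pole there. The McMillan degree of $G$ is $\delta_M(G)=\sum_p\delta(G;p)$.

This is the definition adopted in [1].

### B. Minors and generic properties

Let $X$ be an $n\times n$ matrix and $Z=\operatorname{diag}(z_1,\dots,z_n)$. The maximal minors of $\begin{bmatrix}X\\ Z\end{bmatrix}$ are

$$
\pm\det X_{R,S}\prod_{j\notin S}z_j,\qquad R,S\subseteq\mathcal V,\quad |R|=|S|. \tag{2}
$$

To see this, select the rows $R$ of $X$ and the rows $\mathcal V\setminus S$ of $Z$, and expand along the latter.

A statement holds for *almost all* weights if it holds outside the zero set of a non-zero polynomial in the weights. It then holds for some choice in which every edge weight is non-zero. Hence it makes no difference below whether zero weights are admitted.

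### C. Graph-theoretic notions

*Definition 2. (Matching number)* A matching is a set of edges with pairwise distinct start nodes and pairwise distinct end nodes. The matching number $\nu(\mathcal G)$ is the largest size of a matching of $\mathcal G$.

*Definition 3. (Groups and outgoing edge-cut)* Let $\gamma_1^*,\dots,\gamma_k^*$ be the distinct diagonal entries of $\Gamma$, and let $\mathcal P_i=\{j:\gamma_j=\gamma_i^*\}$. The outgoing edge-cut consists of the graphs $\mathcal G_1,\dots,\mathcal G_k$ on $\mathcal V$, where $\mathcal G_i$ retains the edges of $\mathcal G$ that start in $\mathcal P_i$.

## IV. Computing complexity in linear networks

*Definition 4. (Complexity indices [1])* The complexity index of (1) is $\varphi=\delta_M(\overline W)$. The structural complexity index $\varphi_{\mathcal G}$ is the maximum of $\varphi$ over all weights.

**Lemma 1.** *(The index for given weights)* For every choice of weights,

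$$
\varphi=\sum_{i=1}^k r_i,\qquad\text{where}\quad r_i=\max\{\,|S\cap\mathcal P_i| : \det A_{R,S}\ne0\,\}.
$$

*Proof.* The polynomial $d=\det(F-A)$ has degree $n$, and

$$
\begin{bmatrix}\overline W\\ I\end{bmatrix}(F-A)=\begin{bmatrix}F\\ F-A\end{bmatrix}=:M.
$$

By (2) with $Z=I$, the minors of $\overline W$ are therefore the fractions $\pm m/d$, where $m$ runs over the maximal minors of $M$. One of these $m$ is $d$ itself. Let $g$ be the monic greatest common divisor of all the $m$. Since $\deg m\le n$, no fraction has a pole at infinity. At $p\in\mathbb C$, the highest pole order is $\operatorname{ord}_p d-\operatorname{ord}_p g$. Summing over $p$ gives

$$
\varphi=\deg d-\deg g. \tag{3}
$$

Adding one row to another, or subtracting it, changes each maximal minor by $0$ or by $\pm$ another maximal minor. The operation is reversible, so it preserves $g$. Subtract the lower block of $M$ from the upper one, and then add the new upper block to the lower one:

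$$
\begin{bmatrix}F\\ F-A\end{bmatrix}\longrightarrow
\begin{bmatrix}A\\ F-A\end{bmatrix}\longrightarrow
\begin{bmatrix}A\\ F\end{bmatrix}.
$$

By (2) with $Z=F$,

$$
g=\gcd\Big\{\prod_{j\notin S}F_{jj} : \det A_{R,S}\neq0\Big\}. \tag{4}
$$

As $F_{jj}=s-\gamma_j$, this says that $g=\prod_i(s-\gamma_i^*)^{|\mathcal P_i|-r_i}$. Hence $\deg g=n-\sum_i r_i$, and (3) gives the claim. ∎

*Remark 1. (State-space interpretation)* The last matrix in the reduction is the Hautus observability matrix [4] of the uncoupled system $\dot x=\Gamma x$ with output $Ax$. The row operations reflect a simple fact: a free motion along which the coupling term $Ax$ vanishes is the same with or without the coupling. This interpretation is not used in the proofs.

## V. Complexity and matchings

We can now prove Theorem 4 and Proposition 3 of [1] together.

**Theorem 2.** *(Baggio–Fabris formula)* For the network system (1), the inequality $\varphi\le\sum_i\nu(\mathcal G_i)$ holds for all weights, with equality for almost all weights. In particular,

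$$
\varphi_{\mathcal G}=\sum_{i=1}^k\nu(\mathcal G_i).
$$

*Proof.* As a polynomial in the weights, $\det A_{R,S}$ is a signed sum of distinct monomials, one for each matching with set of start nodes $S$ and set of end nodes $R$.

If $\det A_{R,S}\ne0$, such a matching exists. Its $|S\cap\mathcal P_i|$ edges starting in $\mathcal P_i$ form a matching of $\mathcal G_i$. Thus $r_i\le\nu(\mathcal G_i)$ for all weights.

Conversely, take a maximum matching of each $\mathcal G_i$, with start nodes $S_i\subseteq\mathcal P_i$ and end nodes $R_i$. Each $\det A_{R_i,S_i}$ is a non-zero polynomial, and so is their product. Wherever this product does not vanish, $r_i\ge|S_i|=\nu(\mathcal G_i)$ for every $i$. The result follows from Lemma 1. ∎

This completes the proof of the main theorem. The conclusions of [1] suggest that some of its results should extend to higher-order nodes coupled through position-like variables. The argument above gives such an extension for scalar nodes.

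**Proposition 3.** *(Higher-order scalar nodes)* Let $f_1,\dots,f_n$ be fixed non-constant real polynomials, and let $F=\operatorname{diag}(f_1,\dots,f_n)$. For the network $F(d/dt)x=Ax+u$, put $\varphi=\delta_M\big(F(F-A)^{-1}\big)$. Then

$$
\varphi\le\sum_{p\in\mathbb C}\ \max_S\ \sum_{j\in S}\operatorname{ord}_p f_j, \tag{5}
$$

where $S$ runs over the sets of start nodes of matchings of $\mathcal G$. Equality holds for almost all weights.

*Proof.* Now $\deg d=\sum_j\deg f_j$, because the diagonal term of $\det(F-A)$ has higher degree than every other term. The entries in column $j$ of $M$ have degree at most $\deg f_j$, so again $\deg m\le\deg d$. Hence (3) and (4) hold with the same proofs, and they give

$$
\varphi=\sum_{p\in\mathbb C}\max\Big\{\sum_{j\in S}\operatorname{ord}_p f_j:\det A_{R,S}\ne0\Big\}.
$$

Every $S$ appearing here is the set of start nodes of a matching, which proves (5). For each of the finitely many roots $p$ of $f_1\cdots f_n$, choose a matching that attains the maximum in (5). The product of the corresponding minors of $A$ is a non-zero polynomial in the weights, and equality holds wherever it does not vanish. ∎

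## VI. Conclusions and future work

We have derived the Baggio–Fabris formula and its genericity directly from the definition of the McMillan degree, using two block row operations and the expansion of a determinant.

The argument also shows where each assumption is needed. Lemma 1 holds for every real matrix $A$, and the independence of the weights enters only in attaining the bound of Theorem 2. For constrained weights, such as Laplacian ones, the remaining task is therefore to decide which minors of $A$ can be non-zero. The factorization in (4) relies on $F$ being diagonal, so nodes with several coupled variables would need a further argument.
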